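\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar\lambda}
\newcommand{\ind}{\mathbf 1}

\title{What local choices can regulate in a heterogeneous closed network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bike-sharing is modelled by a closed Markovian network of $N$ finite one-server queues and one infinite-server queue. A returning customer draws a set of queues, from any law independent of her origin, and joins the least loaded one. For bounded parameters, $N\to\infty$ and the best fleet size, the rate of failed pick-ups and returns is within $O(1/K)$ of a cut formula that no policy can beat, where $K$ is the smallest capacity. We then let a fraction $\beta$ of the customers compare two stations, and give the demands bounded i.i.d.\ fluctuations of size $\eps\beta$, with $\eps$ small. If the two stations are drawn from the whole network, the failure rate is exponentially small in $\beta K$. If they are neighbours on a planar grid, it has a floor $\beta\exp(-\Theta(\eps^{-4/3}))$ which no policy or capacity removes. If moreover $\beta\le\eps$ and $K\ge1/\beta$, the two-choice rule fails at rate at least $c\eps^2/K$, so the exponential gain is lost long before the floor is reached.
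\end{abstract}

\maketitle

\section{Introduction}

{\bf Two choices in mean field.} Sending each customer to the shorter of two random queues improves a large system enormously \cite{VDK,Mi}. Fricker and Gast \cite{FG} carried this idea to bike-sharing. At the mean-field equilibrium of their homogeneous model, with stations of capacity $K$, the best proportion of empty or full stations falls from $2/(K+1)$ to an exponentially small value. Their simulations suggest that comparing two neighbouring stations is enough.

{\bf Motivation.} Real stations differ from each other, and Fricker and Servel \cite{FS} asked whether the rule still regulates the system in that case. They group identical stations into large clusters and draw both candidates from one cluster. For two clusters and full compliance, they find two performance plateaux, on each of which one cluster performs badly. They leave aside networks in which unlike stations are mixed, and they leave the performance under partial compliance open.

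Mixing matters for two opposite reasons. A choice between unlike stations moves bikes from one to the other, so it can correct an imbalance, which a choice inside a cluster never does. But a rider only compares stations close to her destination, so the surplus of a district must leave through its boundary. This paper measures both effects.

{\bf A model.} We keep the closed network of \cite{FS}, with exponential trip times and destinations independent of origins, and we drop the clusters. Each station has its own demand and capacity. A returning customer draws a \emph{choice set} from an arbitrary law and selects the station of this set with the lowest fill ratio. A singleton stands for a customer who ignores the incentive. Performance is measured by the rate $\ell$ of failed pick-ups and returns per station, and $\ell^*$ is its minimum over the fleet size. In general there is neither a product form nor a mean-field equation.

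{\bf The results.} Theorem~\ref{th:cut} holds for every choice law. It gives a number $g^*$, defined by a cut problem and independent of the capacities, below which no policy can go. For networks with bounded parameters, mean demand $\lb$ and capacities at least $K$,
\[
g^*\le \ell^*\le g^*+2\lb/K+O(N^{-1/2}).
\]
The last term has a constant which depends on the bounds on the parameters, capacities included. The same cut problem locates the plateaux of the performance curve (Proposition~\ref{pr:plateau}). On the way, the convergence of the invariant measures stated without proof in \cite{FS} is obtained (Corollary~\ref{co:inv}).

The main results concern weak heterogeneity. Let all capacities be $K$, let a fraction $\beta$ of the customers compare two stations, and let the demands be $1+\eps\beta\xi_v$, where the $\xi_v$ are i.i.d., centred, non-degenerate and bounded by $1$. Take $\eps$ small, and let $N\to\infty$ with the other parameters fixed. If the pair is drawn from the whole network, heterogeneity is harmless: $\ell^*\le Ce^{-c\beta K}$ in the limit (Proposition~\ref{pr:global}). If the pair consists of neighbours on a $d$-dimensional grid, then $g^*$ stays positive, and Theorem~\ref{th:floor} gives
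\[
g^*/\beta=\Theta(\eps^2)\ \ (d=1),\qquad e^{-\Theta(\eps^{-4/3})}\ \ (d=2),\qquad e^{-\Theta(\eps^{-d})}\ \ (d\ge3).
\]

The planar floor is tiny, so one could expect the mean-field picture to hold until it is reached. This is false. For $d=2$, $\beta\le\eps$ and $K\ge1/\beta$, Theorem~\ref{th:plane} gives
\begin{equation}\label{eq:main}
c\,\frac{\eps^2}{K}+\beta e^{-C\eps^{-4/3}}\ \le\ \ell^*\ \le\ \frac3K+\beta e^{-c\eps^{-4/3}},
\end{equation}
with constants independent of $\beta$, $\eps$ and $K$. Thus, over the whole range $1\le\beta K\le\exp(c\eps^{-4/3})$, the failure rate lies between $c\eps^2/K$ and $4/K$. The dependence on $K$ is that of a homogeneous system with no choice at all. The same bounds hold, up to constant factors, for the proportion of empty or full stations (Proposition~\ref{pr:P}). The lower bound $c\eps^2/K$ is not proved for $\beta>\eps$.

{\bf Related works.} Without choice, large heterogeneous networks are analysed through their product form in \cite{FT}, and a spatial mean-field limit is obtained in \cite{Mo}. Local choice between identical queues is studied by pair approximation in \cite{Ga} and in light traffic in \cite{DFM}. For balls into bins on a graph, expansion is known to give good balance \cite{PTW}. Okechukwu \cite{Ok} proves polynomial lower bounds on the imbalance on the cycle by showing that a perturbation spreads diffusively. That model has no departures, capacities or random rates.

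Theorem~\ref{th:cut} is closest to the work of Alanyali and Hajek \cite{AH}, who prove the optimality of least-load rules for a fixed loss network in a fluid limit. Errors inversely proportional to a buffer or fleet size are classical for quadratic and related Lyapunov functions \cite{Ne,KQ}, and our drift computation is of this kind. Concentration by coupling is used for the supermarket model in \cite{LM}. The nested sets of Section~\ref{sec:dim} come from the theory of balanced loads \cite{Fu,Ha}.

The competition between the demand fluctuation of a region and the size of its boundary is the argument of Imry and Ma \cite{IM}. The exponent $4/3$ goes back to the matching theorem of Leighton and Shor \cite{LS}, and was found for the random field Ising model by Ding and Wirth \cite{DW}. We quote their upper bound and adapt their lower bound construction to bounded variables. Perturbing the disorder in a box, as in the proof of \eqref{eq:main}, follows Aizenman and Wehr \cite{AW}, and the size of the box agrees with the roughness of random-field surfaces \cite{DHP}. Those two works rely on Gibbs measures. Here the invariant measure is unknown, and Lemma~\ref{le:flux} is what replaces it.

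{\bf Outline of the paper.} The network is defined in Section~\ref{sec:model} and reduced to an open one in Section~\ref{sec:conv}. The three theorems are proved in Section~\ref{sec:perf}. Section~\ref{sec:dim} treats the fleet size and Section~\ref{sec:concl} lists open questions. An estimate on random cuts is proved in the Appendix.

\section{Model Description}\label{sec:model}

Let $V$ be a set of $N$ one-server queues (the stations). Queue $v$ has capacity $K_v\ge1$, holds $X_v$ customers (the bikes), and has fill ratio $x_v=X_v/K_v$. There are $M$ customers in all. The remaining $Y=M-\sum_vX_v$ are in an infinite-server queue with service rate $\mu$, called the pool. Put $\rho=\mu Y/N$. Each non-empty $e\subset V$ has a weight $a_e\ge0$, with $\sum_ea_e=N$; a customer leaving the pool has choice set $e$ with probability $a_e/N$. The transitions are as follows.
\begin{itemize}
\item A \emph{pick-up} is attempted at $v$ at rate $\lambda_v>0$. It fails if $X_v=0$. Otherwise one customer moves from $v$ to the pool.
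\item A \emph{return} with choice set $e$ is attempted at rate $\rho a_e$. The set $e$ is put in uniformly random order, and the first queue minimizing $x_v$ is selected. If it is full, the return fails and the customer stays in the pool. Otherwise she joins it.
\end{itemize}
This selection is the \emph{least-loaded rule}. A \emph{policy} is any non-anticipating way of selecting a queue in the choice set. The least-loaded rule is used unless stated otherwise. The \emph{open network} with parameter $r\ge0$ has the same transitions with $\rho$ replaced by the constant $r$, and no pool.

The state $X=0$ can be reached from every state, so the invariant measure is unique. Expectations refer to it. For $S\subset V$, write
\[
\lambda(S)=\sum_{v\in S}\lambda_v,\qquad K(S)=\sum_{v\in S}K_v,\qquad a(S)=\sum_{e\subset S}a_e,\qquad \lb=\lambda(V)/N.
\]

\begin{definition}
The \emph{failure rate} is $\ell=A+B$, where
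\[
A=\frac1N\sum_v\lambda_v\Prob(X_v=0),\qquad B=\frac1N\E\big[\rho\,a(\{v:x_v=1\})\big].
\]
The mean proportion of \emph{problematic} queues, empty or full, is $P$. The infima of $\ell$ and $P$ over $M$ are $\ell^*$ and $P^*$. The failure rate of the open network is $\ell^\circ(r)$.
\end{definition}

In the closed network, put $r=\E\rho$ and $\omega=\E|\rho-r|$; in the open one $\omega=0$. Successful pick-ups and returns have equal rates, that is $\lb-A=r-B$. Hence
\begin{equation}\label{eq:flow}
\ell=\lb-r+2B\ge|r-\lb|.
\end{equation}

A sequence of networks with $N\to\infty$ is \emph{bounded} if $\mu$ is fixed and the numbers $\lambda_v$, $1/\lambda_v$, $K_v$ and $\sum_{e\ni v}a_e$ are uniformly bounded. The terms $o(1)$ and $O(N^{-1/2})$ refer to this limit and may depend on these bounds.

Two bounded sequences will be compared. In both of them,
\begin{equation}\label{eq:rates}
K_v=K,\qquad \lambda_v=1+\sigma\xi_v,\qquad |\xi_v|\le1,\qquad \sigma=\eps\beta,
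\end{equation}
with $0<\beta\le1$ and $0<\eps\le1/2$. A customer has a uniform destination and, with probability $\beta$, also considers a second queue.

\emph{Global pairs.} The second queue is uniform and independent of the first. Then $a(S)=|S|-\beta|S||S^c|/N$.

\emph{Local pairs.} Here $V=(\Z/n\Z)^d$ with $n\ge3$, and the second queue is a uniform neighbour of the first. Singletons have weight $1-\beta$ and edges have weight $\beta/d$. If $\partial S$ is the set of edges between $S$ and $S^c$, then
\begin{equation}\label{eq:aS}
a(S)=|S|-\frac{\beta}{2d}|\partial S|.
\end{equation}

\section{Convergence Results}\label{sec:conv}

\subsection{A coupling}
Take two networks $X$ and $X'$, open or closed, with the same capacities and weights. Let them share pick-up attempts at $v$ at rate $\lambda_v\wedge\lambda'_v$, and return attempts with choice set $e$, in the same random order, at rate $(\rho\wedge\rho')a_e$. The other attempts are \emph{private}. Put $D=X-X'$.

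A shared attempt is \emph{discordant} if it fails in exactly one network. A shared return is a \emph{transfer} if it succeeds in both, at $v$ in $X$ and at $v'\ne v$ in $X'$. It then adds $1$ to $D_v$ and subtracts $1$ from $D_{v'}$. All other shared attempts leave $D$ unchanged.

\begin{lemma}\label{le:coupling}
\begin{enumerate}[label=(\roman*)]
\item A discordant attempt changes one coordinate of $D$, and reduces its absolute value by one.
\item A transfer does not increase $\|D\|_1$. If the capacities are equal, then just before it, $D_{v'}-D_v\ge\max(1,|X_v-X_{v'}|)$.
\item For two closed networks with the same $\lambda_v$ and $\mu$, the distance $\|D\|_1+|Y-Y'|$ never increases.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Say the attempt fails in $X$ only. For a pick-up at $v$, we have $X_v=0<X'_v$. For a return accepted at $v'$ in $X'$, the whole choice set is full in $X$, so $X'_{v'}<X_{v'}$.

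(ii) We have $x_v\le x_{v'}$ and $x'_{v'}\le x'_v$. One of these is strict, because ties are broken in the same order. Thus
\[
D_{v'}/K_{v'}-D_v/K_v=(x_{v'}-x_v)+(x'_v-x'_{v'})>0.
\]
So $D_v<0$ or $D_{v'}>0$, which gives the first claim. The second follows from the same identity.

(iii) A transfer leaves $Y-Y'$ unchanged. A discordant attempt changes it by one and reduces $\|D\|_1$ by one. A private attempt is a return in the network with the larger pool. If it succeeds, it reduces $|Y-Y'|$ by one and changes $\|D\|_1$ by one.
\end{proof}

The coupled chain is finite. Any of its invariant measures has the two invariant measures as marginals, and is called a stationary coupling.

\begin{lemma}\label{le:lip}
In a stationary coupling, $|\ell-\ell'|\le\frac1N\sum_v|\lambda_v-\lambda'_v|+\E|\rho-\rho'|$.
\end{lemma}

\begin{proof}
Since $\|D\|_1$ is stationary, Lemma~\ref{le:coupling} shows that the rate of discordant attempts is at most that of successful private attempts. Now $N|\ell-\ell'|$ is at most the rate of discordant attempts plus that of failed private attempts. It is therefore at most the total rate of private attempts.
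\end{proof}

\subsection{Reduction to the open network}

\begin{proposition}\label{pr:var}
Consider a bounded sequence of open or closed networks in which $r$ is bounded. Then $\operatorname{Var}\Phi(X)=O(N)$, uniformly over the functions $\Phi$ which are $1$-Lipschitz for $\|\cdot\|_1$. In particular $\omega=O(N^{-1/2})$.
\end{proposition}

\begin{proof}
Note that $\rho\le r+\mu\max_vK_v$ is bounded. Couple two copies started from states which differ by one transition. By Lemma~\ref{le:coupling}, at any time they differ on a set $W$ of at most two queues, and private attempts have rate at most $\mu$.

Consider the event that, during the next unit of time, there is no private attempt, no shared return has a choice set meeting $W$, and each $v\in W$ receives at least $K_v$ pick-up attempts. The forbidden attempts have bounded rate, so they can be obtained by thinning a Poisson process of bounded rate independent of the pick-ups. The event thus has probability at least some $p>0$ independent of $N$. On it, the copies remain equal outside $W$ and become empty on $W$, so they merge.

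Let $\mathcal T_t$ be the semigroup, $q$ the jump rates and $\pi$ the invariant measure. We have shown that $|\mathcal T_t\Phi(X)-\mathcal T_t\Phi(X')|\le2(1-p)^{\lfloor t\rfloor}$ whenever $q(X,X')>0$. Differentiating $\pi((\mathcal T_t\Phi)^2)$ in $t$ gives
\[
\operatorname{Var}\Phi=\int_0^\infty\sum_{X\neq X'}\pi(X)q(X,X')\big(\mathcal T_t\Phi(X')-\mathcal T_t\Phi(X)\big)^2dt .
\]
The mean jump rate is at most $2N\lb$, so the variance is $O(N)$. The choice $\Phi=\sum_vX_v$ bounds $\omega$.
\end{proof}

\begin{proposition}\label{pr:open}
For a bounded sequence, $\ell^*=\min_{r\ge0}\ell^\circ(r)+O(N^{-1/2})$.
\end{proposition}

\begin{proof}
By Lemma~\ref{le:lip}, $\ell^\circ$ is $1$-Lipschitz, and a closed network satisfies $|\ell-\ell^\circ(r)|\le\omega$. Since $\ell=\lb$ when $r=0$, \eqref{eq:flow} shows that both minima are attained with $r\le2\lb$. Start two closed networks from $X=X'=0$, with $M$ and $M+1$ customers. Lemma~\ref{le:coupling}(iii) shows that their values of $r$ differ by at most $\mu/N$. Also $r=0$ for $M=0$, and $r\to\infty$ as $M\to\infty$. So every point of $[0,2\lb]$ is within $\mu/N$ of the value of $r$ for some $M$. Proposition~\ref{pr:var} concludes.
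\end{proof}

\subsection{Convergence of the invariant measures}
In the model of \cite{FS} there are finitely many clusters. Cluster $i$ has $N_i$ queues with parameters $\lambda_i$ and $K_i$, and is chosen with probability $\gamma_i$. The customer then draws two uniform queues in it with probability $\beta_i$, and one otherwise. Let $U_{i,k}$ be the proportion of its queues with at least $k$ customers.

\begin{corollary}\label{co:inv}
If $N_i/N\to\alpha_i>0$ and $M/N\to s$, the stationary vector $U$ converges in probability to the equilibrium point of the mean-field equation, which is unique by \cite[Propositions 2 and 5]{FS}.
\end{corollary}

\begin{proof}
The sequence is bounded and $r\le\mu M/N$, so $\operatorname{Var}U_{i,k}=O(1/N)$. Put $\phi_i(u)=\beta_iu^2+(1-\beta_i)u$. For $1\le k\le K_i$, stationarity gives
\[
\lambda_i\E(U_{i,k}-U_{i,k+1})=\frac{N\gamma_i}{N_i}\E\big[\rho\,(\phi_i(U_{i,k-1})-\phi_i(U_{i,k}))\big].
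\]
As $\rho$ is an affine function of $U$, every limit point of $\E U$ solves the equilibrium equations.
\end{proof}

\section{Performance Analysis}\label{sec:perf}

\subsection{The cut formula}
Returns whose choice set lies in $S$ cannot be directed elsewhere. Their excess over the demand of $S$ leads to the following quantities, for $r\ge0$:
\[
h_r(S)=\frac{r\,a(S)-\lambda(S)}N,\qquad f(r)=\max_{S\subset V}h_r(S),\qquad g(r)=\lb-r+2f(r).
\]
The function $f$ is convex and piecewise linear with slopes in $[0,1]$, and $f(r)\ge(r-\lb)^+$. So $g$ is convex and $1$-Lipschitz, with $g(0)=\lb$ and $g(r)\ge|r-\lb|$. Its minimum $g^*$ is attained in $[0,2\lb]$. Put $\delta=\frac1N\sum_v\lambda_v/K_v$.

\begin{theorem}\label{th:cut}
\begin{enumerate}[label=(\roman*)]
\item For any policy, capacities and fleet size, the expected number of failures in $[0,t]$, divided by $Nt$, has lower limit at least $g^*$ as $t\to\infty$.
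\item Under the least-loaded rule, every open or closed network satisfies
\[
g(r)\le\ell\le g(r)+2\delta+\omega .
\]
\item For a bounded sequence, $g^*\le\ell^*\le g^*+2\delta+O(N^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r_t$, $A_t$ and $B_t$ be the expected numbers of attempted returns, failed pick-ups and failed returns in $[0,t]$, divided by $Nt$. Customers are conserved, so $\lb-A_t=r_t-B_t+O(1/t)$. The number of successful returns with choice set in $S$ is at most $K(S)$ plus the number of pick-up attempts in $S$. Hence $B_t\ge f(r_t)-O(1/t)$, and $A_t+B_t\ge g(r_t)-O(1/t)$. This proves (i). In a stationary regime the same argument gives $B\ge f(r)$, which is the lower bound in (ii).

For the upper bound, consider $\sum_vX_v(X_v-1)/(2K_v)$ and put $m_e=\min_{v\in e}x_v$. A return attempt with choice set $e$ increases this function by $m_e-\ind_{\{m_e=1\}}$. A pick-up attempt at $v$ decreases it by $x_v-\ind_{\{X_v>0\}}/K_v$. By stationarity,
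\[
NB=\E\Big[\rho\sum_ea_em_e-\sum_v\lambda_vx_v\Big]+\sum_v\frac{\lambda_v}{K_v}\Prob(X_v>0).
\]
With $S_u=\{v:x_v>u\}$, we have $\sum_ea_em_e=\int_0^1a(S_u)\,du$ and $\sum_v\lambda_vx_v=\int_0^1\lambda(S_u)\,du$. Since $0\le a(S_u)\le N$ and $\E(\rho-r)^+=\omega/2$, it follows that
\begin{equation}\label{eq:level}
f(r)\le B\le\E\int_0^1h_r(S_u)\,du+\delta+\frac\omega2 .
\end{equation}
The integral is at most $f(r)$, so \eqref{eq:flow} gives (ii). For the upper bound in (iii), apply (ii) to the open network and use Proposition~\ref{pr:open}.
\end{proof}

In particular, $g^*=0$ if and only if $\lb\,a(S)\le\lambda(S)$ for all $S$.

\subsection{Global pairs}
When choices ignore distance, weak heterogeneity does not destroy the exponential gain, even under partial compliance.

\begin{proposition}\label{pr:global}
There are absolute constants $c,C>0$ such that, for global pairs with $\eps\le1/6$ and any $\xi$ as in \eqref{eq:rates}, $\ell^*\le Ce^{-c\beta K}+o(1)$.
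\end{proposition}

\begin{proof}
Write $\xi(S)=\sum_{v\in S}\xi_v$. As $\lb\ge5/6$,
\[
\lambda(S)-\lb a(S)=\frac{\sigma(|S^c|\xi(S)-|S|\xi(S^c))+\lb\beta|S||S^c|}{N}\ge\frac{\beta|S||S^c|}{2N}.
\]
By Proposition~\ref{pr:open} it is enough to treat the open network with $r=\lb$, in which $A=B$. Let $V_k=\{v:X_v\ge k\}$ and $y_k=\E\lambda(V_k)/N$. For $0\le k\le K$, stationarity of $\sum_v(X_v-k)^+$ reads $y_{k+1}=\lb\,\E a(V_k)/N-B$. Therefore
\[
y_k-y_{k+1}\ge B+\frac{\beta}{2N^2}\E\big[|V_k||V_k^c|\big]\ge\frac\beta3y_k(\lb-y_k)-o(1),
\]
where the last step uses Proposition~\ref{pr:var} and $\lambda_v\le7/6$. The first inequality for $k=K$ gives $B\le y_K$. Also $A=\lb-y_1$.

Let $j=\lceil K/2\rceil$. If $y_j\le\lb/2$, then $y_{k+1}\le(1-\beta/8)y_k+o(1)$ for $k\ge j$, so $B\le Ce^{-c\beta K}+o(1)$. Otherwise $\lb-y_{k+1}\ge(1+\beta/8)(\lb-y_k)-o(1)$ for $k\le j$, and the same bound holds for $A$.
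\end{proof}

\subsection{Local pairs: the floor}
From now on the $\xi_v$ are i.i.d., with a fixed centred law on $[-1,1]$ other than the Dirac mass at $0$. The quantities $g^*$ and $\ell^*$ are computed for the given $\xi$, so the fleet size may depend on $\xi$. The positive constants $c$, $C$ and $\eps_0$ depend only on $d$ and on this law. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$, the other parameters being fixed.

\begin{theorem}\label{th:floor}
For local pairs with $0<\beta\le1$ and $0<\eps\le\eps_0$, with high probability,
\begin{align*}
c\,\eps^2&\le g^*/\beta\le C\eps^2&&\text{if }d=1,\\
\exp(-C\eps^{-4/3})&\le g^*/\beta\le\exp(-c\,\eps^{-4/3})&&\text{if }d=2,\\
\exp(-C\eps^{-d})&\le g^*/\beta\le\exp(-c\,\eps^{-d})&&\text{if }d\ge3.
\end{align*}
\end{theorem}

The theorem rests on the following lemma, proved in the Appendix.

\begin{lemma}\label{le:static}
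Let $\Psi(\xi,b)=\frac1N\max_{S\subset V}(\xi(S)-b|\partial S|)$. For every large enough $b$, with high probability, $\Psi(\xi,b)$ lies in $[c/b,C/b]$ if $d=1$, in $[e^{-Cb^{4/3}},e^{-cb^{4/3}}]$ if $d=2$, and in $[e^{-Cb^d},e^{-cb^d}]$ if $d\ge3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:floor}]
Write $g=f+(\lb-r+f)$, use \eqref{eq:aS}, and replace $S$ by $S^c$ in the second term. This gives
\[
Ng(r)=\sum_{\tau=\pm1}\ \max_S\Big[\tau(1-r)|S|+\tau\sigma\xi(S)-\frac{r\beta}{2d}|\partial S|\Big].
\]
Both maxima are non-negative, and $\tau(1-r)\ge0$ for one of the two signs. The minimum of $g$ is attained at some $r\le2\lb\le3$. With $b=1/(2d\eps)$, we obtain
\[
\sigma\min_{\tau=\pm1}\Psi(\tau\xi,3b)\le g^*\le g(1)=\sigma\big(\Psi(\xi,b)+\Psi(-\xi,b)\big).
\]
Apply Lemma~\ref{le:static} to $\xi$ and $-\xi$, and recall that $\sigma=\eps\beta$.
\end{proof}

\subsection{Local pairs in the plane: finite capacity}

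\begin{theorem}\label{th:plane}
Consider local pairs with $d=2$, $0<\beta\le\eps\le\eps_0$ and $K\ge1/\beta$. With high probability,
\[
c\,\frac{\eps^2}K+\beta\exp(-C\eps^{-4/3})\le\ell^*\le\frac3K+\beta\exp(-c\,\eps^{-4/3}).
\]
\end{theorem}

The idea behind the term $\eps^2/K$ is the following. A square of side $L$ has a demand imbalance of order $\sigma L$. Its boundary could carry a flow of order $\beta L$, which is much more. But the least-loaded rule moves customers only down a slope of queue lengths, and the total drop is at most $K$. The next lemma shows that, apart from failures, the rule can supply an extra flow of order at most $\beta^2(K+L)$. For $L$ of order $\beta K/\eps$, the imbalance exceeds this with positive probability.

In the open network, let $c_v=c_v(X)$ be the rate at which returns select $v$, and let
\[
\ell_v=\E\big[c_v\ind_{\{X_v=K\}}+\lambda_v\ind_{\{X_v=0\}}\big].
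\]
This is the rate of failures at $v$, and $\sum_v\ell_v=N\ell^\circ(r)$.

\begin{lemma}\label{le:flux}
Consider two open networks of local pairs with $d=2$ and the same $K$, $\beta\le1/2$ and $r$. Assume that $r$ and all the $\lambda_v,\lambda'_v$ belong to $[1-\beta,1+\beta]$. Let $Q$ be a square of side $L$, with $\beta K\le L^2$ and $3L<n$, and let $Q^+$ be the concentric square of side $3L$. Assume that $\lambda'\ge\lambda$, with equality outside $Q$. Put
\[
\Gamma=\sum_{v\in Q}(\lambda'_v-\lambda_v),\qquad F=\sum_{v\in Q^+}\ell_v,\qquad F'=\sum_{v\in Q^+}\ell'_v .
\]
Then $\Gamma\le C_0\big(F+F'+\beta^2(K+L)\big)$ for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Let $w=\lceil2K/L\rceil$. Call an edge $\{u,v\}$ \emph{flat} if $|X_u-X_v|\le w$, and \emph{steep} otherwise.

\emph{Step 1: flat edges.} We claim that, for every edge $\{u,v\}$,
\begin{equation}\label{eq:flat}
\Prob(\{u,v\}\text{ is flat})\le w(8\beta+\ell_u+\ell_v).
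\end{equation}
The difference $Z=X_u-X_v$ jumps by $+1$ at rate $q_+=c_u\ind_{\{X_u<K\}}+\lambda_v\ind_{\{X_v>0\}}$. It jumps by $-1$ at the rate $q_-$ obtained by exchanging $u$ and $v$. Since $r(1-\beta)\le c_u\le r(1+\beta)$, we have $|c_u-1|\le3\beta$, and likewise for $c_v$. Hence
\[
\E|q_+-2|+\E|q_--2|\le8\beta+\ell_u+\ell_v .
\]
Take $\psi:\Z\to\mathbb R$ such that $\psi(z+1)-\psi(z)$ is $z+\frac12$ truncated to $[-w-\frac12,w+\frac12]$. Its second difference at $z$ is $\ind_{\{|z|\le w\}}$. Stationarity of $\psi(Z)$ gives
\[
2\,\Prob(|Z|\le w)\le(w+\tfrac12)(8\beta+\ell_u+\ell_v),
\]
which implies \eqref{eq:flat}.

\emph{Step 2: steep edges.} Take a stationary coupling of the two networks. The only private attempts are pick-ups in $X'$, at total rate $\Gamma$. Each increases $\sum_vD_v^2$ by at most $2K$. Discordant attempts decrease this sum. A transfer changes it by $-2(D_{v'}-D_v-1)$. By Lemma~\ref{le:coupling}(ii), this change is never positive, and it is at most $-2w$ on a steep edge. By stationarity, the total rate of transfers on steep edges is at most $K\Gamma/w$.

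\emph{Step 3: balance around $Q$.} Let $\chi_v=(1-\operatorname{dist}_\infty(v,Q)/L)^+$. Every queue with $\chi_v>0$ lies in $Q^+$, together with its neighbours. The stationary quantity $\sum_v\chi_vD_v$ changes in three ways.
\begin{itemize}
\item Successful private pick-ups increase it by one. Their rate is $\sum_v(\lambda'_v-\lambda_v)\Prob(X'_v>0)$, which is at least $\Gamma-F'$.
\item A discordant attempt changes it by at most one, and only if one of the networks has a failure in $Q^+$. Such attempts have rate at most $F+F'$.
\item A transfer changes it by at most $1/L$, and only if its edge lies in $Q^+$.
\end{itemize}
There are at most $18L^2$ edges in $Q^+$, and each is the choice set of a return at rate $r\beta/2\le\beta$. Steps 1 and 2 therefore give
\[
\Gamma-F'\le F+F'+\frac{K\Gamma}{wL}+\frac{\beta w}{L}\big(144\beta L^2+4F\big).
\]
By the choice of $w$, we have $K/(wL)\le1/2$ and $wL\le2K+L$. Also $\beta w/L\le3$, because $\beta K\le L^2$. Thus $\Gamma/2\le13F+2F'+144\beta^2(2K+L)$.
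\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plane}]
Since $\lb\to1$ in probability, Theorems~\ref{th:cut} and~\ref{th:floor} give the upper bound. They also give $\ell^*\ge\beta\exp(-C\eps^{-4/3})$. It remains to prove $\ell^*\ge c\eps^2/K$; the two lower bounds can then be averaged. Below, $\mathbf E$ denotes expectation over the demands.

We first build two copies of the demands which differ in one direction on a square $Q$ of side $L$. For $v\in Q$, let $\xi_v^+$ and $\xi_v^-$ be the larger and the smaller of two independent samples, and let $\eta_v$ be an independent fair sign. The variables $\xi_v=\xi_v^{\eta_v}$ have the required law. Put $T=\sum_{v\in Q}\eta_v$. Obtain $\eta'$ by reversing $|T|$ of the majority signs, chosen uniformly. Then $\eta'$ is exchangeable and has sum $-T$, so it has the law of $\eta$. Set $\xi'_v=\xi_v^{\eta'_v}$ on $Q$ and $\xi'=\xi$ elsewhere.

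The fields $\xi$ and $\xi'$ have the same law, and $\xi'-\xi$ has constant sign. Moreover $\|\xi'-\xi\|_1$ is a sum of $|T|$ independent copies of $\xi^+_v-\xi^-_v$, whose mean is positive. As $L\to\infty$, the ratio $\|\xi'-\xi\|_1/L$ therefore converges in law to a positive multiple of the absolute value of a standard Gaussian variable. So there are $p>0$ and $L_0\ge1$, depending only on the law of $\xi_v$, such that for $L\ge L_0$ the event
\[
\mathcal E=\{\|\xi'-\xi\|_1\ge3C_0L\}
\]
has probability at least $p$.

Take $L=\lceil L_0\beta K/\eps\rceil$. Then $L\ge L_0$, $\beta K\le L^2$ and $\beta^2K\le\sigma L$. The assumption $\beta\le\eps$ gives $\beta^2L\le\sigma L$. Fix $r\in[1-\beta,1+\beta]$ and apply Lemma~\ref{le:flux} to the demands $1+\sigma\xi$ and $1+\sigma\xi'$, exchanged if necessary. On $\mathcal E$ it gives $3\sigma L\le F+F'+2\sigma L$. By translation invariance, $\mathbf EF=\mathbf EF'=9L^2\,\mathbf E\ell^\circ(r)$. Hence
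\[
\mathbf E\ell^\circ(r)\ge\frac{p\sigma}{18L}\ge\frac{p}{36L_0}\,\frac{\eps^2}K .
\]

By Lemma~\ref{le:lip}, changing one $\xi_v$ changes $\ell^\circ(r)$ by at most $2\sigma/N$. By the Efron--Stein inequality, the variance of $\ell^\circ(r)$ is $O(1/N)$. As $\ell^\circ$ is $1$-Lipschitz in $r$, the difference $\ell^\circ-\mathbf E\ell^\circ$ tends to $0$ in probability, uniformly on $[1-\beta,1+\beta]$. Outside this interval, \eqref{eq:flow} gives $\ell^\circ(r)\ge\beta-\sigma\ge1/(2K)$. So $\min_r\ell^\circ(r)\ge c\eps^2/K$ with high probability, and Proposition~\ref{pr:open} concludes.
\end{proof}

\subsection{Problematic queues}
The previous bounds carry over to the criterion used in \cite{FG,FS}.

\begin{proposition}\label{pr:P}
For global or local pairs with $\beta\le1/2$,
\[
\ell^*/6-o(1)\le P^*\le8\ell^*+o(1).
\]
\end{proposition}

\begin{proof}
Let $q_0$ and $q_K$ be the random proportions of empty and of full queues. Since $\lambda_v\in[1/2,3/2]$ and $|S|/2\le a(S)\le|S|$,
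\[
\tfrac12\E q_0\le A\le\tfrac32\E q_0,\qquad \tfrac12\E[\rho q_K]\le B\le\E[\rho q_K].
\]
For the upper bound we may assume $\ell^*\le1/4$. A fleet size attaining $\ell^*$ then has $1/4\le r\le3$, by \eqref{eq:flow}. Thus $\E q_K\le(2B+\omega)/r\le8B+o(1)$, and $P\le8\ell^*+o(1)$.

For the lower bound, note that $B\le2r\,\E q_K+o(1)$ uniformly in $M$. Indeed $\rho\le2r$ if $r\ge\mu K$, and Proposition~\ref{pr:var} applies otherwise. If $r\le3$, this gives $\ell^*\le\ell\le6P+o(1)$. If $r>3$, then $B\ge r-\lb\ge r/2$, so $P\ge1/4-o(1)$, whereas $\ell^*\le\lb\le3/2$.
\end{proof}

\section{Dimensioning the System}\label{sec:dim}

We return to a general network, in which every queue belongs to some choice set of positive weight. The cut problem splits it into effective clusters.

The function $a$ is supermodular: $a(S\cup S')+a(S\cap S')\ge a(S)+a(S')$. So if $S'$ maximizes $h_{r'}$, with $r'>0$, then for every $S$,
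\begin{align*}
a(S)-a(S\cap S')&\le a(S\cup S')-a(S')\le\lambda(S\setminus S')/r',\\
a(S\cup S')-a(S)&\ge a(S')-a(S\cap S')\ge\lambda(S'\setminus S)/r'.
\end{align*}
Comparing $h_r(S)$ with $h_r(S\cap S')$ and with $h_r(S\cup S')$ gives
\begin{equation}\label{eq:stab}
N\big(f(r)-h_r(S)\big)\ge
\begin{cases}(1-r/r')\,\lambda(S\setminus S')&\text{if }r<r',\\ (r/r'-1)\,\lambda(S'\setminus S)&\text{if }r>r'.\end{cases}
\end{equation}
In particular, maximizers increase with $r$. Inside an interval on which $f$ is affine, they all have the same $\lambda(S)$, so they coincide. Let $0<r_1<\dots<r_m$ be the points where the slope of $f$ changes. We obtain sets
\[
\emptyset=S^0\subsetneq S^1\subsetneq\dots\subsetneq S^m=V
\]
such that $S^{j-1}$ and $S^j$ both maximize $h_{r_j}$. Each effective cluster $S^j\setminus S^{j-1}$ holding a positive fraction of the total capacity produces a plateau.

\begin{proposition}\label{pr:plateau}
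Let $K_{\max}=\max_vK_v$, $\lambda_{\min}=\min_v\lambda_v$ and $\alpha>0$. If
\[
K(S^{j-1})+\alpha NK_{\max}\le M-\frac{Nr_j}\mu\le K(S^j)-\alpha NK_{\max},
\]
then
\[
|\ell-g(r_j)|\le\Big(2+\frac{r_j}{\alpha\lambda_{\min}}\Big)\Big(\delta+\frac\omega2\Big).
\]
\end{proposition}

\begin{proof}
Put $\Delta=\delta+\omega/2$. By \eqref{eq:level}, $\E\int_0^1(f(r)-h_r(S_u))\,du\le\Delta$. Recall that $\sum_v\E X_v=M-Nr/\mu$.

If $r<r_j$, the assumption gives $\sum_{v\notin S^{j-1}}\E x_v\ge\alpha N$. Inequality \eqref{eq:stab} with $S=S_u$ and $S'=S^{j-1}$, integrated in $u$, then yields $(1-r/r_j)\alpha\lambda_{\min}\le\Delta$. If $r>r_j$, the assumption gives $\sum_{v\in S^j}\E(1-x_v)\ge\alpha N$, and the choice $S'=S^j$ yields $(r/r_j-1)\alpha\lambda_{\min}\le\Delta$. Conclude by Theorem~\ref{th:cut}(ii), since $g$ is $1$-Lipschitz.
\end{proof}

As $g$ is convex, the heights $g(r_j)$ first decrease and then increase, and the lowest is $g^*$. It is attained at the first $j$ for which $a(S^j)\ge N/2$, because $g$ has slope $2a(S^j)/N-1$ just after $r_j$.

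{\bf Choices within clusters.} In the model of \cite{FS}, $h_r(S)$ is a convex function of the proportions of the clusters contained in $S$. It is therefore maximal on a union of clusters, and $g(r)=\sum_i|\lambda_iN_i/N-r\gamma_i|$. The $\beta_i$ do not appear: such incentives never lower the floor.

{\bf Choices across clusters.} Take global pairs, with demand $1-\sigma$ at half of the queues and $1+\sigma$ at the others. The same convexity gives $f(1)=(\sigma/2-\beta/4)^+$. The floor vanishes exactly when $\beta\ge2\sigma$.

\section{Conclusion}\label{sec:concl}

In a large bounded network, the least-loaded rule with the right fleet size comes within $2\lb/K$ of every policy, although the rule itself ignores the demands. What it achieves beyond this depends on the geometry. Global pairs absorb weak heterogeneity and keep an exponential gain. Local pairs in the plane leave a positive floor and, when $\beta\le\eps$ and $K\ge1/\beta$, a failure rate of at least $c\eps^2/K$.

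Three questions remain. The two bounds of Theorem~\ref{th:plane} differ by a factor of order $\eps^2$ in the term in $1/K$, and we expect the lower one to be right when $\beta K$ is large. The assumption $\beta\le\eps$ is needed only to control transfers on flat edges, and we do not know how to remove it. Finally, destinations which depend on the origin are not covered.

\section{Appendix: proof of Lemma~\ref{le:static}}

For a cube $Q\subset\Z^d$ of side $L$, let $W_L=\max_{S\subset Q}(\xi(S)-b|\partial S|)\ge0$, the boundary being taken in $\Z^d$. Pack $\lfloor n/L\rfloor^d$ disjoint such cubes in the torus; they miss $o(N)$ sites. The union of their optimal sets gives a lower bound on $\Psi$. For an upper bound, use $\sum_Q|\partial(S\cap Q)|\le|\partial S|+\sum_Q|\partial Q|$. By the law of large numbers, for fixed $L$ and up to terms tending to $0$ in probability,
\begin{equation}\label{eq:tile}
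L^{-d}\,\mathbf EW_L\le\Psi(\xi,b)\le L^{-d}\,\mathbf EW_L+2db/L .
\end{equation}
We also use the following consequence of H\"older's inequality and the fourth moment: a sum of $k$ i.i.d.\ bounded, centred, non-degenerate variables has mean absolute value at least $c\sqrt k$.

\subsection{Dimensions other than two}
\emph{Lower bounds.} For $d=1$, we have $\mathbf EW_L\ge\mathbf E\,\xi(Q)^+-2b\ge b$ when $L=\lceil Cb^2\rceil$. For $d\ge3$, fix $z>0$ such that $\xi_v\ge z$ with positive probability, and let $L=\lceil(2db+1)/z\rceil$. With probability at least $e^{-Cb^d}$, all the $\xi_v$ in $Q$ are at least $z$, and then $W_L\ge1$. In both cases \eqref{eq:tile} concludes.

\emph{Upper bounds.} Let $L=2^J$. For a dyadic subcube $R$ of side $2^j$, with $1\le j\le J$, define a function $u_R$ supported on $R$ as follows. On each of the $2^d$ children of $R$, it equals the average of $\xi$ over that child minus the average over $R$. On $Q$, the field $\xi$ is its average plus $\sum_Ru_R$. The maximum $H_R=\max|u_R|$ is at most $2$. By Hoeffding's inequality, it exceeds $t$ with probability at most $C\exp(-ct^22^{jd})$.

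As $u_R$ has sum zero, the isoperimetric inequality in a cube gives
\[
|u_R(S)|\le H_R\min(|R\cap S|,|R\setminus S|)\le\kappa2^jH_R|\partial_RS|,
\]
where $\kappa=\kappa(d)$ and $\partial_RS$ consists of the edges of $\partial S$ inside $R$. Fix an integer $j_0$ and put $b_j=b\,2^{-|j-j_0|/4}/12$, so that $\sum_jb_j\le b$. Call $R$ bad if $\kappa2^jH_R>b_j$. The other cubes contribute at most $b|\partial S|$ to $\xi(S)$ in total, and a bad cube contributes at most $|R|H_R$. By the Cauchy--Schwarz inequality,
\[
L^{-d}\,\mathbf EW_L\le L^{-d/2}+C\sum_{j\ge1:\ b_j<\kappa2^{j+1}}2^{-jd/2}\exp\big(-c\,b_j^22^{j(d-2)}\big).
\]

For $d=1$, take $j_0=\lfloor\log_2b^2\rfloor$. The terms with $j\ge j_0$ sum to at most $C/b$. The term with $j=j_0-i$ is at most $Cb^{-1}2^{i/2}\exp(-c2^{i/2})$. So the sum is at most $C/b$.

For $d\ge3$, take $j_0=\lfloor\log_2(b/(24\kappa))\rfloor$. No $j\le j_0$ appears in the sum. The term with $j=j_0+i$ is at most $\exp(-cb^d2^{i/2})$. So the sum is at most $C\exp(-cb^d)$.

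In both cases, take $J$ large in \eqref{eq:tile}.

\subsection{The plane: upper bound}
Let $\mathcal N(\xi)=\max_{\emptyset\ne S\subset Q}|\xi(S)|/|\partial S|$. The maximum is attained on a connected set, since $\xi(S)$ and $|\partial S|$ are additive over components. We use the following result of Ding and Wirth \cite[Proposition~2.2 and equation (11)]{DW}, which they trace to Leighton, Shor and Talagrand: if $G$ is a field of independent standard Gaussian variables on a square of side $L\ge3$, the maximum of $|G(S)|/|\partial S|$ over its connected subsets has mean at most $C(\log L)^{3/4}$.

The function $\mathcal N$ is a norm. Symmetrization and the contraction principle \cite[Chapters 4 and 6]{LT} give $\mathbf E\mathcal N(\xi)\le C\,\mathbf E\mathcal N(G)$. Choose $L=\lfloor\exp(cb^{4/3})\rfloor$, with $c$ so small that $\mathbf E\mathcal N(\xi)\le b/2$. Since $|\partial S|\ge4|S|^{1/2}$, the norm $\mathcal N$ is $1$-Lipschitz for the Euclidean distance. By Talagrand's inequality for convex Lipschitz functions of independent bounded variables \cite{Ta}, the event $\mathcal N(\xi)>b$ has probability at most $Ce^{-cb^2}$. Outside it $W_L=0$, and always $W_L\le L^2$. The right-hand side of \eqref{eq:tile} is thus at most $Ce^{-cb^2}+4b/L$, as required.

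\subsection{The plane: lower bound}
As in \cite{LS,DW}, a boundary is bent at many scales so as to enclose positive fluctuations. Let $m\ge1$ be an integer, $\theta=m^{-1/2}$, $L=8^{2m}$ and $L_j=8^{-j}L$. For $0\le j<m$, let $\mathcal I_j$ be the subdivision of $[0,L]$ into intervals of length $L_j$. Let $\tilde\xi$ be an independent copy of $\xi$.

Start from $\varphi_0=0$ on $[0,L]$. Given $\varphi_j$ and $I\in\mathcal I_j$, put
\[
R_I=\{(x,y)\in\Z^2:\ x\text{ is in the middle half of }I,\ |y-\varphi_j(x)|\le\theta L_j/8\}.
\]
As $\theta L_j\ge8$, we have $|R_I|\ge\theta L_j^2/16$. Let $s_I$ be the sign of $\xi(R_I)-\tilde\xi(R_I)$, with a fair coin in case of a tie, and set
\[
\varphi_{j+1}(x)=\varphi_j(x)+\theta\sum_{I\in\mathcal I_j}s_I\operatorname{dist}(x,\mathbb R\setminus I).
\]
Finally let $S=\{(x,y)\in\Z^2:1\le x\le L,\ -L<y\le\varphi_m(x)\}$. Since $|\varphi_j|\le4L/7$, the set $S$ and all the $R_I$ lie in $[1,L]\times(-L,L]$.

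If $I\in\mathcal I_j$, $x$ is in the middle half of $I$ and $i>j$, then
\[
s_I\big(\varphi_i(x)-\varphi_j(x)\big)\ge\theta L_j\Big(\frac14-\frac1{14}\Big)>\theta L_j\Big(\frac18+\frac1{64}\Big).
\]
This has two consequences. First, $R_I\subset S$ if $s_I=1$, and $R_I\cap S=\emptyset$ otherwise. Second, the $R_I$ are pairwise disjoint. Each step therefore examines fresh variables, the $s_I$ are independent fair signs, and the sites never examined have conditional mean zero.

Given the earlier steps, the symmetry between $\xi$ and $\tilde\xi$ shows that $\xi(R_I)\ind_{\{s_I=1\}}$ has the same mean as $\frac14|\xi(R_I)-\tilde\xi(R_I)|$. This mean is at least $c\,\theta^{1/2}L_j$. Summing over $I$ and $j$,
\[
\mathbf E\,\xi(S)\ge c\,m\,\theta^{1/2}L=c\,m^{3/4}L.
\]
On the other hand, $|\partial S|\le7L+\int_0^L|\varphi_m'|$. For almost every $x$, the derivative $\varphi'_m(x)$ is $\theta$ times a sum of $m$ independent fair signs. Hence $\mathbf E|\partial S|\le8L$. For $m=\lceil Cb^{4/3}\rceil$, this gives $\mathbf EW_{2L}\ge(cm^{3/4}-8b)L\ge L$. The left-hand side of \eqref{eq:tile}, for cubes of side $2L$, is then at least $1/(4L)\ge\exp(-Cb^{4/3})$. \qed

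\begin{thebibliography}{99}

\bibitem{AW} M.~Aizenman and J.~Wehr, Rounding effects of quenched randomness on first-order phase transitions, \emph{Comm. Math. Phys.} 130 (1990).

\bibitem{AH} M.~Alanyali and B.~Hajek, Analysis of simple algorithms for dynamic load balancing, \emph{Math. Oper. Res.} 22 (1997).

\bibitem{DHP} P.~Dario, M.~Harel and R.~Peled, Random-field random surfaces, arXiv:2101.02199.

\bibitem{DFM} P.~S.~Dester, C.~Fricker and H.~Mohamed, Stationary distribution analysis of a queueing model with local choice, \emph{Proc. AofA} (2018).

\bibitem{DW} J.~Ding and M.~Wirth, Correlation length of the two-dimensional random field Ising model via greedy lattice animal, \emph{Duke Math. J.} 172 (2023). Numbering as in arXiv:2011.08768.

\bibitem{FG} C.~Fricker and N.~Gast, Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity, \emph{EURO J. Transp. Logist.} 5 (2016).

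\bibitem{FS} C.~Fricker and N.~Servel, Two-choice regulation in heterogeneous closed networks, arXiv:1405.5997.

\bibitem{FT} C.~Fricker and D.~Tibi, Equivalence of ensembles for large vehicle-sharing models, \emph{Ann. Appl. Probab.} 27 (2017).

\bibitem{Fu} S.~Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, \emph{Math. Oper. Res.} 5 (1980).

\bibitem{Ga} N.~Gast, The power of two choices on graphs: the pair-approximation is accurate, \emph{ACM SIGMETRICS Perform. Eval. Rev.} 43 (2015).

\bibitem{Ha} B.~Hajek, Balanced loads in infinite networks, \emph{Ann. Appl. Probab.} 6 (1996).

\bibitem{IM} Y.~Imry and S.-K.~Ma, Random-field instability of the ordered state of continuous symmetry, \emph{Phys. Rev. Lett.} 35 (1975).

\bibitem{KQ} Y.~Kanoria and P.~Qian, Blind dynamic resource allocation in closed networks via mirror backpressure, \emph{Management Sci.} 70 (2024).

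\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LS} T.~Leighton and P.~Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, \emph{Combinatorica} 9 (1989).

\bibitem{LM} M.~Luczak and C.~McDiarmid, On the maximum queue length in the supermarket model, \emph{Ann. Probab.} 34 (2006).

\bibitem{Mi} M.~Mitzenmacher, The power of two choices in randomized load balancing, \emph{IEEE Trans. Parallel Distrib. Syst.} 12 (2001).

\bibitem{Mo} H.~Mohamed, A mean-field limit for bike-sharing on a Poisson--Voronoi tessellation, arXiv:2612.42917.

\bibitem{Ne} M.~J.~Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}, Morgan \& Claypool, 2010.

\bibitem{Ok} O.~Okechukwu, Local decisions, diffusive influence, and lower bounds for graphical balanced allocation, arXiv:2609.38726.

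\bibitem{PTW} Y.~Peres, K.~Talwar and U.~Wieder, Graphical balanced allocations and the $(1+\beta)$-choice process, \emph{Random Structures Algorithms} 47 (2015).

\bibitem{Ta} M.~Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, \emph{Publ. Math. IH\'ES} 81 (1995).

\bibitem{VDK} N.~D.~Vvedenskaya, R.~L.~Dobrushin and F.~I.~Karpelevich, Queueing system with selection of the shortest of two queues: an asymptotic approach, \emph{Probl. Inf. Transm.} 32 (1996).

\end{thebibliography}

\end{document}
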